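\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{prop}[dfn]{Proposition}
\theoremstyle{definition}
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{exm}[dfn]{Example}
\newtheorem{rem}[dfn]{Remark}
\newtheorem{con}[dfn]{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Multi-Step Inertia Accelerates Three-Operator Splitting on Weakly Convex Problems with a Finite Coupling Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper determines how much multi-step inertia can accelerate the Davis--Yin method for minimizing $f+g+h$, where $f$ and $g$ are $L$-weakly convex and may both be nonsmooth, $\nabla h$ is $L$-Lipschitz, and the sum is bounded below. We assume that the subdifferential sum rule for $f$ and $g$ is stable with a constant $\kappa$. This holds for polyhedral-plus-smooth terms, and hence for the SCAD penalty with linear constraints. With $m\le\kappa$ explicit negative inertial coefficients, step sizes of order $m/(\kappa^2L)$ drive the residual to zero from every starting point. An $\eps$-stationary point is found in $O(\kappa^2m^{-1}L\Delta\eps^{-2})$ iterations, where $\Delta$ bounds the initial objective gap and a term in the initial subgradients. Both orders are best possible among all constant $m$-step inertial schemes that solve the feasibility problem for two lines and converge on the class. For such schemes, zero, one or two inertial terms cost order $\kappa^2$, while about $\kappa$ terms give order $\kappa$. A single correction term also gives order $\kappa$. In high dimension, no deterministic algorithm using the same three oracles has a better order. For piecewise quadratic problems in finite dimension, the iterates converge R-linearly.
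\end{abstract}

\section{Introduction}
Let $H$ be a real Hilbert space with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. A proper lower semicontinuous function $f:H\to(-\infty,+\infty]$ is $L$-weakly convex if $f+\frac L2\|\cdot\|^2$ is convex. Its subdifferential $\partial f(z)$ consists of the vectors $v$ such that
\begin{equation}\label{sub}
f(p)\ge f(z)+\ip{v}{p-z}-\tfrac L2\|p-z\|^2\qquad\forall p\in H.
\end{equation}
We consider the problem
\begin{equation}\label{prob}
\min_{x\in H}\ F(x):=f(x)+g(x)+h(x),
\end{equation}
where $f,g$ are weakly convex and $h$ has a Lipschitz gradient. We write $A:=\partial f$, $B:=\partial g$, $C:=\nabla h$ and $J_{\gamma A}:=(I+\gamma A)^{-1}$.

The splitting method of Davis and Yin \cite{DY} evaluates $J_{\gamma A}$, $J_{\gamma B}$ and $C$ once per iteration. With relaxation $\rho>0$ and inertial coefficients $\theta_1,\theta_2,\dots$, it reads
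\begin{equation}\label{alg}
\begin{cases}
y_n=x_n+\sum_{j\ge1}\theta_j(x_{n+1-j}-x_{n-j}),\\
w_n=J_{\gamma B}(y_n),\\
z_n=J_{\gamma A}(2w_n-y_n-\gamma Cw_n),\\
x_{n+1}=y_n-\rho(w_n-z_n),\qquad n\ge1,
\end{cases}
\end{equation}
where $x_n:=x_1$ for $n\le0$. We call \eqref{alg} an \emph{$m$-step scheme} if $\theta_j=0$ for $j>m$. The original method has $m=0$.

Iyiola, Jolaoso and Shehu \cite{IJS} proposed the case $m=2$ with $\theta_2\le0$. They proved weak convergence for maximal monotone $A,B$ and cocoercive $C$, and they observed a speed-up on least squares with the Smoothly Clipped Absolute Deviation (SCAD) penalty \cite{FL}. Their theorem does not quantify the speed-up. It also does not cover that experiment, in which the forward operator is not monotone. This suggests our question: \emph{on nonconvex problems, does multi-step inertia provably accelerate three-operator splitting, and what does each additional inertial term contribute?}

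The standard nonconvex theory of Douglas--Rachford and Davis--Yin splitting assumes that one of the two proximal terms is smooth \cite{ALT,BZ,LP,LY,TP}; see \cite{AS} for a recent discussion and for work beyond this setting. For two nonsmooth convex terms, one with bounded domain, Yurtsever, Mangalick and Sra \cite{YMS} obtained $O(\eps^{-3})$ bounds for a gap function, with a step size depending on the number of iterations. Liang, Fadili and Peyr\'e \cite{LFP} studied multi-step inertia for nonconvex forward-backward splitting, where it can improve local linear rates.

For smooth objectives with polyhedral constraints, Zhang and Luo \cite{ZL} proved an $O(\eps^{-2})$ bound for a smoothed proximal augmented Lagrangian method. Their averaging parameter is limited by the inverse square of an error bound constant. For linear constraints accessed through matrix-vector products, lower bounds proportional to a condition number times $\eps^{-2}$ are known, together with nearly matching methods that use inner loops \cite{LLX,SH}.

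\medskip\noindent\textbf{Advantages of multi-step inertia.}
Poon and Liang \cite{PL} showed that one-step inertia fails to accelerate Douglas--Rachford splitting when the iterates follow a logarithmic spiral, as they do for two lines in the plane. That observation motivated \cite{IJS}. We add a concave term to the two lines.

\begin{exm}\label{lines}
Let $U,V\subset\R^2$ be the lines spanned by $(1,0)$ and $(\cos\phi,\sin\phi)$, where $0<\phi\le\pi/2$. Let $g,f$ be their respective indicator functions, and let $h(x)=\ip{a}{x}-\frac L2\|x\|^2$ with $a\in V$.
\end{exm}

\noindent For small $\phi$, the spiral of the original method loses a fraction of order $\phi^2$ of its radius per iteration, and the concave term adds a fraction of order $\gamma L$. The step size is therefore limited to order $\phi^2/L$. We show that inertia can supply the missing damping, for this example and for a large class of nonlinear problems.

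\medskip\noindent\textbf{Our contribution.}
We measure the interaction of $f$ and $g$ by a coupling constant $\kappa$ (Assumption \ref{asm}), which is $1/\sin\phi$ in Example \ref{lines}. Let $\Delta$ bound the initial data as in \eqref{Delta}. We prove the following.
\begin{itemize}
\item[(i)] For $1\le m\le\kappa$, the coefficients $\theta_j=-(m+1-j)/(2m^2)$, $j\le m$, permit $\gamma L$ of order $m/\kappa^2$. The resulting complexity is $O(\kappa^2m^{-1}L\Delta\eps^{-2})$. One inertial term and one correction term achieve the same bound (Theorem \ref{main}). Convergence is R-linear for piecewise quadratic problems in finite dimension (Theorem \ref{linear}).
\item[(ii)] Suppose that an $m$-step scheme, with arbitrary real coefficients, solves the feasibility problem for every pair of lines through the origin. If it converges on our class, then
\[
\gamma L\le\frac{2\min\{m+2,\kappa+1\}}{\kappa^2-1},
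\]
and a matching complexity lower bound holds (Theorem \ref{memory}).
\item[(iii)] In high dimension, every deterministic algorithm using the two proximal maps and the gradient needs order $\kappa L\Delta\eps^{-2}$ calls (Theorem \ref{oracle}).
\end{itemize}
Thus, for $\kappa\ge3$, $m\ge1$ and small $\eps$, the best worst-case complexity of the schemes in (ii) is
\[
\Theta\left(\frac{\kappa^2}{\min\{m,\kappa\}}\cdot\frac{L\Delta}{\eps^2}\right).
\]
The speed-up is proportional to the number of inertial terms until the method becomes optimal. To our knowledge, neither this law nor the optimality of an inertial Davis--Yin method on nonconvex problems with two nonsmooth terms has appeared in the literature.

\medskip\noindent\textbf{Outline.}
Section \ref{S2} describes the problem class. Section \ref{S3} motivates the coefficients and proves the upper and lower bounds. Section \ref{S4} treats two SCAD models, and Section \ref{S5} concludes.

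\section{Preliminaries}\label{S2}

The letter $K$ denotes an absolute constant, which may change from line to line. In particular, it does not depend on $m$, $\kappa$, $\gamma$ or the problem.

\begin{asm}\label{asm}
There are $L>0$ and $\kappa\ge1$ with the following properties.
\begin{itemize}
\item[(A1)] $f$ and $g$ are $L$-weakly convex, and $\nabla h$ is $L$-Lipschitz on $H$.
\item[(A2)] $F$ is proper and bounded below.
\item[(A3)] Whenever $v\in\partial f(z)$ and $u\in\partial g(w)$, there are $\bar w\in H$ and $\xi\in\partial(f+g)(\bar w)$ such that
\[
\|\bar w-w\|\le\kappa\|w-z\|,\qquad \|\xi-u-v\|\le\kappa L\|w-z\|.
\]
\end{itemize}
\end{asm}

\noindent For $w=z$, (A3) is the inclusion $\partial f+\partial g\subset\partial(f+g)$, which always holds. The coupling constant $\kappa$ measures its stability when the two points separate. In Example \ref{lines} one can take $\bar w=0$, $\xi=u+v$ and $\kappa=1/\sin\phi$.

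\begin{prop}\label{examples}
Under {\rm(A1)} and {\rm(A2)}, property {\rm(A3)} holds in each of the following cases.
\begin{itemize}
\item[\rm(a)] One of $f,g$ has an $L$-Lipschitz gradient. Then $\kappa=1$ is valid.
\item[\rm(b)] $H=\R^d$, $f=\psi_1\circ E_1$ and $g=\psi_2\circ E_2$, where the stacked matrix $E=\binom{E_1}{E_2}$ has full row rank. Then $\kappa=\|E\|/\sigma_{\min}(E)$ is valid.
\item[\rm(c)] $H=\R^d$, $f=f_0+f_1$ and $g=g_0+g_1$, where $f_0,g_0$ are polyhedral convex and $\nabla f_1,\nabla g_1$ are $L$-Lipschitz. Then $\kappa$ depends only on $f_0,g_0$.
\end{itemize}
\end{prop}

\begin{proof}
(a) If $g$ is smooth, take $\bar w=z$ and $\xi=v+\nabla g(z)$. If $f$ is smooth, take $\bar w=w$ and $\xi=u+\nabla f(w)$.

(b) Take $\bar w=w+E^\dagger\binom{E_1(z-w)}{0}$. Then $E_1\bar w=E_1z$ and $E_2\bar w=E_2w$. Hence $\partial f(\bar w)=\partial f(z)$ and $\partial g(\bar w)=\partial g(w)$, and $\xi=u+v$ works.

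(c) We use the sensitivity theorem of linear programming \cite[Theorem 10.5]{Sch}. Suppose that two linear programs with finite optimal values differ only in their right-hand sides. Then each solution of the first is within a constant times the norm of that difference from a solution of the second. The constant depends only on the constraint matrix.

Put $v_0=v-\nabla f_1(z)$ and $u_0=u-\nabla g_1(w)$, and consider
\[
\min\{t_1+t_2-\ip{u_0+v_0}{x}:\ (x-b,t_1)\in\operatorname{epi}f_0,\ (x,t_2)\in\operatorname{epi}g_0\}.
\]
For $b=w-z$ there is a solution with $x=w$. For $b=0$ the program is feasible by (A2) and bounded below by the subgradient inequalities. So there is $\bar w$ with $u_0+v_0\in\partial(f_0+g_0)(\bar w)$ and $\|\bar w-w\|\le\kappa_0\|w-z\|$, where $\kappa_0$ depends only on $f_0,g_0$. Take $\xi=u_0+v_0+\nabla f_1(\bar w)+\nabla g_1(\bar w)$ and $\kappa=2\kappa_0+1$.
\end{proof}

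We use the notion of approximate stationarity that is customary for weakly convex functions; see \cite{DD}.

\begin{dfn}
A point $w$ is \emph{$\eps$-stationary} if some $p$ satisfies $\|p-w\|\le\eps/L$ and $\dist(0,\partial F(p))\le\eps$. The class $\mathcal P(L,\kappa,\Delta)$ consists of all $(f,g,h,x_1)$ that satisfy Assumption \ref{asm} and
\begin{equation}\label{Delta}
F(x_1)-\inf F+G^2/L\le\Delta,
\end{equation}
where $G:=\dist(0,Ax_1)+\dist(0,Bx_1)+\|Cx_1\|$.
\end{dfn}

Put $\ell:=\gamma L$. For $\ell<1$ both resolvents are single-valued, everywhere defined and $(1-\ell)^{-1}$-Lipschitz. To each $y\in H$ we attach
\[
w=J_{\gamma B}y,\qquad z=J_{\gamma A}(2w-y-\gamma Cw),\qquad r=r(y)=w-z,
\]
and the subgradients $u=(y-w)/\gamma\in Bw$ and $v=(2w-y-\gamma Cw-z)/\gamma\in Az$. The Davis--Yin operator is $Ty=y-r(y)$, and
\begin{equation}\label{res}
r=\gamma(u+v+Cw).
\end{equation}
For a second point $y'$ we use primes. Differences are denoted by $\tilde y=y'-y$, $\tilde r=r'-r$, $\tilde C=Cw'-Cw$, and so on.

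\begin{lem}\label{lip}
Let {\rm(A1)} hold and $\ell\le10^{-3}$. Then $\|\tilde w\|\le2\|\tilde y\|$, $\|\tilde z\|\le4\|\tilde y\|$ and
\[
\|Ty'-Ty\|^2\le(1+56\ell)\|\tilde y\|^2.
\]
\end{lem}

\begin{proof}
We have $\|\tilde w\|\le(1-\ell)^{-1}\|\tilde y\|$ and $\|\tilde z\|\le3(1-\ell)^{-2}\|\tilde y\|$. By \eqref{res}, the identity $\gamma u+z=y-r$, and \eqref{sub},
\[
\ip{\tilde r}{\tilde y-\tilde r}=\gamma\ip{\tilde u}{\tilde w}+\gamma\ip{\tilde v}{\tilde z}+\gamma\ip{\tilde C}{\tilde z}\ge-(4+16+8)\ell\|\tilde y\|^2.
\]
Now use $\|\tilde y-\tilde r\|^2=\|\tilde y\|^2-\|\tilde r\|^2-2\ip{\tilde r}{\tilde y-\tilde r}$.
\end{proof}

We also need two classical results.

\begin{lem}[Robinson \cite{Rob}]\label{rob}
Let the graph of $\mathcal G:\R^d\rightrightarrows\R^d$ be a finite union of polyhedra. Then there is $K_*$ such that, for all $s$ near $0$, every point of $\mathcal G(s)$ is within $K_*\|s\|$ of a point of $\mathcal G(0)$.
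\end{lem}

\begin{lem}[Carath\'eodory; see \cite{Dur}]\label{car}
Let $W(\zeta)=1+\sum_{j\ge1}W_j\zeta^j$ be analytic with positive real part for $|\zeta|<1$. Then $|W_j|\le2$ for all $j$. In particular, $|W(t)|\le(1+t)/(1-t)$ for $0\le t<1$.
\end{lem}

\section{Our Contributions}\label{S3}

\subsection{Motivations from Dynamical Systems}

This subsection is heuristic and is not used in the proofs. Let a trajectory of the residual field be attracted to its own running average:
\begin{equation}\label{ode}
\dot x=-r(x)-\alpha(x-\bar x),\qquad \dot{\bar x}=\alpha(x-\bar x).
\end{equation}
In Example \ref{lines}, for $\phi^2\ll\ell\ll\phi$, the linear part of $r$ has eigenvalues $\lambda\approx-\ell/2\pm i\phi$. A mode $e^{st}$ of \eqref{ode} satisfies $s+\alpha s/(s+\alpha)=-\lambda$. For $\phi\ll\alpha$, the slow mode has
\[
\re s\approx\frac\ell4-\frac{\phi^2}{8\alpha}.
\]
A memory of length $1/\alpha$ thus multiplies the damping of the spiral by order $1/\alpha$. Motion along a constant field $r$ is only slowed by a factor of two. This suggests that the longer step permitted by the damping translates into faster progress.

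Attraction to a fixed anchor goes back to Halpern \cite{Hal}, and Zhang and Luo \cite{ZL} use a running average of the primal variable as a proximal center. Here the average involves only the governing sequence $\{x_n\}$. Attraction to it is therefore an inertial extrapolation with negative coefficients.

\subsection{Convergence Analysis}

\begin{con}\label{con}
Let $m$ be an integer with $1\le m\le\kappa$, and put $\alpha:=1/(2m)$. Take
\[
\rho=1,\qquad 0<\gamma L\le c_0\,\frac{m}{\kappa^2},
\]
where $c_0\in(0,10^{-3}]$ is the absolute constant fixed in the proof of Lemma \ref{energy}. Use one of the following two sets of coefficients:
\begin{itemize}
\item[(I)] $\theta_j=-(m+1-j)/(2m^2)$ for $j\le m$, and $\theta_j=0$ for $j>m$;
\item[(II)] $\theta_j=-\alpha(1-\alpha)^{j-1}$ for all $j\ge1$.
\end{itemize}
\end{con}

\begin{rem}
Choice (I) is an $m$-step scheme. Choice (II) needs a number of stored vectors that is independent of $m$. Indeed, with $y_0=x_1$, its extrapolation step is
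\[
y_n=x_n-\alpha(x_n-x_{n-1})+(1-\alpha)(y_{n-1}-x_{n-1}).
\]
Terms involving $y_{n-1}$ are known as correction terms. They occur in Kim's accelerated proximal point method \cite{Kim}, and their study is proposed at the end of \cite{IJS}.
\end{rem}

We first construct a merit function. Let $\ell\le10^{-3}$ and $\mu:=1000\ell$, and define
\begin{align*}
\Lambda(y)&:=\gamma\big[f(z)+g(w)+h(w)+\ip{v}{r}\big],\\
M(y)&:=\min_{p\in H}\Big\{\gamma F(p)-\ip{r}{p-w}+\frac\mu2\|p-w\|^2\Big\},\\
\Phi(y)&:=2M(y)-\Lambda(y).
\end{align*}
The function in braces is $(\mu-3\ell)$-strongly convex. We denote its minimizer by $w+e$, where $e=e(y)$. The idea of combining a proximal value function with a Lagrangian comes from \cite{ZL}. What we need from $\Phi$ is a descent inequality between two \emph{arbitrary} points, because we will compare iterates that are $m$ steps apart.

\begin{lem}\label{merit}
Let Assumption \ref{asm} hold and $\ell\le10^{-3}$.
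\begin{itemize}
\item[\rm(i)] $\Phi(y)\ge\gamma\inf F-\|r\|^2/\mu$ for every $y$.
\item[\rm(ii)] For all $y,y'\in H$,
\begin{equation}\label{descent}
\Phi(y')-\Phi(y)\le\ip{r'}{\tilde y}+K\big(\|\tilde r\|+\ell\|\tilde y\|\big)\big(\|\tilde y\|+\|r'\|+\kappa\|r\|\big).
\end{equation}
\item[\rm(iii)] If \eqref{Delta} holds, then $\Phi(x_1)-\gamma\inf F+\|r(x_1)\|^2/\ell\le K\gamma\Delta$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Apply \eqref{sub} to $f$ at $z$ and to $g,h$ at $w$. By \eqref{res},
\[
\gamma F(w+e)\ge\Lambda(y)+\ip{r}{e}-\tfrac\ell2\|e+r\|^2-\ell\|e\|^2.
\]
Since $\mu\ge4\ell$, this gives $M(y)\ge\Lambda(y)-\ell\|r\|^2$. Also $M(y)\ge\gamma\inf F-\|r\|^2/(2\mu)$. Add the two bounds and use $\ell\le1/(2\mu)$.

(ii) Take $\bar w,\xi$ from (A3). At $\bar w$, the function defining $M(y)$ has the subgradient
\[
\gamma(\xi-u-v)+\gamma(C\bar w-Cw)+\mu(\bar w-w),
\]
whose norm is at most $(\mu+2\ell)\kappa\|r\|$. Strong convexity gives $\|w+e-\bar w\|\le2\kappa\|r\|$. Therefore
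\begin{equation}\label{e}
\|e\|\le3\kappa\|r\|.
\end{equation}
Using $p=w+e$ as a trial point for $M(y')$, we get
\[
M(y')-M(y)\le\ip{r'}{\tilde w}-\ip{\tilde r}{e}-\mu\ip{e}{\tilde w}+\tfrac\mu2\|\tilde w\|^2.
\]
By \eqref{sub}, Lemma \ref{lip}, the identity $\tilde z=\tilde w-\tilde r$ and \eqref{res},
\begin{align*}
\Lambda(y')-\Lambda(y)&\ge\gamma\big[\ip{v}{\tilde z}+\ip{u+Cw}{\tilde w}+\ip{v'}{r'}-\ip{v}{r}\big]-K\ell\|\tilde y\|^2\\
&=\ip{r}{\tilde w}+\gamma\ip{\tilde v}{r'}-K\ell\|\tilde y\|^2.
\end{align*}
Since $\gamma\tilde v=\tilde r-\tilde y+\tilde w-\gamma\tilde C$, these two estimates yield
\begin{align*}
\Phi(y')-\Phi(y)\le{}&\ip{r'}{\tilde y}+\ip{\tilde r}{\tilde w-r'-2e}\\
&+\gamma\ip{r'}{\tilde C}-2\mu\ip{e}{\tilde w}+K\ell\|\tilde y\|^2.
\end{align*}
Lemma \ref{lip} and \eqref{e} now give \eqref{descent}.

(iii) Let $y=x_1$, and let $v_0\in Ax_1$ and $u_0\in Bx_1$ have least norm. From $x_1=J_{\gamma B}(x_1+\gamma u_0)$ we get $\|w-x_1\|\le2\gamma G$. From $x_1=J_{\gamma A}(x_1+\gamma v_0)$ we then get $\|z-x_1\|\le K\gamma G$. Hence $\|r\|\le K\gamma G$ and $\|v\|\le KG$.

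The trial point $p=x_1$ gives $M(x_1)\le\gamma F(x_1)+K\gamma^2G^2$. Inequality \eqref{sub} at $x_1$ gives $\Lambda(x_1)\ge\gamma F(x_1)-K\gamma^2G^2$. The claim follows because $\gamma^2G^2\le\gamma^2G^2/\ell=\gamma G^2/L$.
\end{proof}

The main error in \eqref{descent} is $\kappa\|\tilde r\|\|r\|$. The next lemma shows that inertia keeps the residual nearly constant, in mean square, over $m$ consecutive iterations. This error is then paid once for the progress of $m$ steps.

Write $r_n:=w_n-z_n$ and $d_n:=x_{n+1}-x_n$ for $n\ge1$. For $n\le0$, put $r_n=d_n=0$ and $y_n=x_1$. Note that $y_1=x_1$ and, for $\rho=1$, $d_1=-r_1$.

\begin{lem}\label{energy}
Let Assumption \ref{asm} and Condition \ref{con} hold. For every $N\ge1$,
\begin{equation}\label{last}
\|d_{N+1}\|^2\le\|r_1\|^2+56\ell\sum_{n=1}^N\|d_n\|^2.
\end{equation}
Moreover, let $\omega_1=1$ and $\omega_n\le\omega_{n+1}\le(1+\ell)\omega_n$ for all $n$, and put $D^2:=\sum_{n=1}^N\omega_n\|d_n\|^2$. Then $\sum_{n=1}^N\omega_n\|r_n\|^2\le KD^2$ and
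\begin{equation}\label{en}
\frac34D^2+\frac1m\sum_{n=1}^N\omega_n\big(\Phi(y_n)-\Phi(y_{n-m})\big)\le\frac{\|r_1\|^2}{4\ell}.
\end{equation}
\end{lem}

\begin{proof}
Condition \ref{con} implies $m\ell\le\kappa\ell\le c_0\le10^{-3}$. None of the constants $K$ below depends on $c_0$.

\emph{Step 1: notation.} In case (I) let $\pi_j=1/m$ for $1\le j\le m$ and $\pi_j=0$ for $j>m$. In case (II) let $\pi_j=\alpha(1-\alpha)^{j-1}$. In both cases $\sum_{j\ge1}\pi_j=1$ and $\theta_j=-\alpha\sum_{i\ge j}\pi_i$, so that
\begin{equation}\label{convex}
y_n=(1-\alpha)x_n+\alpha\sum_{j\ge1}\pi_jx_{n-j}.
\end{equation}
In both cases we also have
\begin{equation}\label{pi}
|\theta_j|\le\pi_j\le\frac2m\exp\Big(-\frac j{2m}\Big)\quad(j\ge1),\qquad \pi_j\ge\frac1{4m}\quad(j\le m).
\end{equation}

For a sequence $b$ vanishing at indices $n\le0$, put $\|b\|_\omega^2=\sum_{n=1}^N\omega_n\|b_n\|^2$ and $(Sb)_n=b_{n-1}$. Then
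\begin{equation}\label{shift}
\|S^jb\|_\omega^2\le(1+\ell)^j\|b\|_\omega^2\le\exp\Big(\frac j{8m}\Big)\|b\|_\omega^2.
\end{equation}
Let $\sigma=1+\sum_j|\theta_j|\in[1,2]$, and define
\[
P_1=\frac1\sigma\Big(I+\sum_j|\theta_j|S^j\Big),\qquad
P_2=\frac1m\sum_{i=1}^{m}S^i\Big((1-\alpha)I+\alpha\sum_j\pi_jS^j\Big).
\]
By \eqref{alg} and \eqref{convex},
\begin{equation}\label{filters}
r_n=-\sigma(P_1d)_n,\qquad y_n-y_{n-m}=m(P_2d)_n.
\end{equation}
By \eqref{pi}, each of $P_1,P_2$ has the form
\begin{equation}\label{mean}
\sum_{j\ge0}a_jS^j,\qquad a_j\ge0,\quad\sum_ja_j=1,\quad\sum_ja_j\exp\Big(\frac j{4m}\Big)\le K.
\end{equation}
In particular $\|P_ib\|_\omega\le K\|b\|_\omega$, which proves $\|r\|_\omega\le KD$.

\emph{Step 2: dissipation.} By \eqref{convex}, $y_{n+1}-y_n=\sum_j\pi_j((1-\alpha)d_n+\alpha d_{n-j})$. Convexity of $\|\cdot\|^2$ gives
\[
\|y_{n+1}-y_n\|^2\le Y_n-\alpha(1-\alpha)\sum_j\pi_j\|d_n-d_{n-j}\|^2,
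\]
where $Y_n:=(1-\alpha)\|d_n\|^2+\alpha\sum_j\pi_j\|d_{n-j}\|^2$. Since $d_{n+1}=Ty_{n+1}-Ty_n$, Lemma \ref{lip} yields
\begin{equation}\label{diss}
\|d_{n+1}\|^2+\frac\alpha2\sum_j\pi_j\|d_n-d_{n-j}\|^2\le(1+56\ell)Y_n\qquad(n\ge1).
\end{equation}
Summing \eqref{diss} and using $\sum_{n=1}^NY_n\le\sum_{n=1}^N\|d_n\|^2$ proves \eqref{last}.

Now sum \eqref{diss} with the weights $\omega_n$. On the left we have
\[
\sum_{n=1}^N\omega_n\|d_{n+1}\|^2\ge(1-\ell)D^2-\|r_1\|^2.
\]
On the right, \eqref{pi}, \eqref{shift} and $(1+\ell)^j-1\le j\ell\exp(j/(8m))$ give
\[
\sum_{n=1}^N\omega_nY_n\le\Big(1+\alpha\sum_j\pi_j\big((1+\ell)^j-1\big)\Big)D^2\le(1+K\ell)D^2.
\]
Put
\[
\delta_j:=\|d-S^jd\|_\omega,\qquad X^2:=D^2+\|r_1\|^2/\ell,\qquad Q:=\sqrt{m\ell}\,X.
\]
We obtain $\alpha\sum_j\pi_j\delta_j^2\le K\ell X^2$. By \eqref{pi} and the Cauchy--Schwarz inequality,
\begin{equation}\label{avg}
\frac1m\sum_{j=1}^m\delta_j\le KQ.
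\end{equation}

\emph{Step 3: slow variation.} For $1\le i,j\le m$, the triangle inequality and \eqref{shift} give $\delta_j\le\delta_i+K\delta_{|i-j|}$. Averaging over $i$ and using \eqref{avg}, we find $\delta_j\le KQ$ for all $j\le m$.

For general $j$, the operator $I-S^j$ is a sum of at most $1+j/m$ operators $S^k(I-S^i)$ with $k\le j$ and $i\le m$. Thus $\delta_j\le K\exp(j/(4m))Q$. By \eqref{mean},
\[
\|P_1d-d\|_\omega+\|P_2d-d\|_\omega\le KQ.
\]
Together with \eqref{filters}, this shows that
\begin{equation}\label{progress}
\sum_{n=1}^N\omega_n\ip{r_n}{y_n-y_{n-m}}\le-mD^2+KmQD.
\end{equation}

Let $\hat r_n:=r(y_{n-m})$ for $n\ge1$. The sequence $\hat r-S^mr$ equals $r_1$ in its first $m$ entries and vanishes afterwards. Hence $\|\hat r-S^mr\|_\omega\le K\sqrt m\|r_1\|\le KQ$. Also $r-S^mr=-\sigma P_1(d-S^md)$. It follows that
\begin{equation}\label{lag}
\|r-\hat r\|_\omega\le KQ,\qquad\|\hat r\|_\omega\le K(D+Q).
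\end{equation}

\emph{Step 4: descent over $m$ steps.} Apply \eqref{descent} with $y=y_{n-m}$ and $y'=y_n$, multiply by $\omega_n$, and sum. By \eqref{filters}, \eqref{progress}, \eqref{lag} and the Cauchy--Schwarz inequality,
\begin{align*}
\sum_{n=1}^N\omega_n\big(\Phi(y_n)-\Phi(y_{n-m})\big)
\le{}&-mD^2+KmQD\\
&+K(Q+m\ell D)\big(mD+\kappa(D+Q)\big).
\end{align*}
We have $m\le\kappa$, $m\ell D\le Q$, $D\le X$ and $Q\le X$. The right-hand side is therefore at most $-mD^2+K\kappa QX$. Finally,
\[
\frac{\kappa QX}{m}=\kappa\sqrt{\frac\ell m}\,X^2\le\sqrt{c_0}\,X^2.
\]
Fix $c_0\le10^{-3}$ so that $K\sqrt{c_0}\le1/4$ for this last constant $K$. Dividing by $m$ gives \eqref{en}.
\end{proof}

\begin{thm}\label{main}
Let Assumption \ref{asm} and Condition \ref{con} hold, and let the iterates be generated by \eqref{alg}.
\begin{itemize}
\item[\rm(i)] For every $x_1\in H$ we have $\sum_n\|w_n-z_n\|^2<\infty$. Every strong cluster point $w^*$ of $\{w_n\}$ satisfies $0\in\partial F(w^*)$.
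\item[\rm(ii)] The point $w_n$ is $\eps$-stationary whenever $\|w_n-z_n\|\le\gamma\eps/2$.
\item[\rm(iii)] If \eqref{Delta} holds, then $\sum_n\|w_n-z_n\|^2\le K\gamma\Delta$. For $\gamma=c_0m/(\kappa^2L)$, the test in {\rm(ii)} fails for at most
\[
K\,\frac{\kappa^2}{m}\cdot\frac{L\Delta}{\eps^2}
\]
indices $n$. For $m=\lfloor\kappa\rfloor$, this number is at most $K\kappa L\Delta/\eps^2$.
\end{itemize}
\end{thm}

\begin{proof}
Use Lemma \ref{energy} with $\omega_n\equiv1$. By \eqref{filters} and \eqref{last}, for every $n\le N$,
\[
\|r(y_n)\|^2\le4\max_{k\le N}\|d_k\|^2\le4\|r_1\|^2+224\ell D^2.
\]
Since $\mu=1000\ell$, Lemma \ref{merit}(i) gives $\Phi(y_n)\ge\gamma\inf F-\|r_1\|^2/(4\ell)-D^2/4$. The second term of \eqref{en} telescopes to $\frac1m\sum_{n=N-m+1}^N\Phi(y_n)-\Phi(x_1)$. Hence
\[
\tfrac12D^2\le\Phi(x_1)-\gamma\inf F+\|r_1\|^2/\ell.
\]
Letting $N\to\infty$, we obtain
\begin{equation}\label{sum}
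\sum_{n\ge1}\big(\|d_n\|^2+\|r_n\|^2\big)\le K\big(\Phi(x_1)-\gamma\inf F+\|r_1\|^2/\ell\big)<\infty.
\end{equation}

Let $\bar w_n,\xi_n$ be given by (A3) at iteration $n$. Then $\xi_n+C\bar w_n\in\partial F(\bar w_n)$. By \eqref{res},
\[
\|\bar w_n-w_n\|\le\frac{\kappa\ell}{L}\cdot\frac{\|r_n\|}{\gamma},\qquad
\|\xi_n+C\bar w_n\|\le(1+2\kappa\ell)\frac{\|r_n\|}{\gamma}.
\]
As $\kappa\ell\le10^{-3}$, this proves (ii). With \eqref{sum} and the closedness of the graph of $\partial F$, it also proves (i). Part (iii) follows from \eqref{sum} and Lemma \ref{merit}(iii).
\end{proof}

The next result needs no coercivity. This matters for SCAD, which is a bounded penalty.

\begin{thm}\label{linear}
Let Assumption \ref{asm} and Condition \ref{con} hold. Suppose that $H=\R^d$ and that the graphs of $A,B,C$ are finite unions of polyhedra. Then, for every $x_1$, the sequence $\{x_n\}$ converges R-linearly to a fixed point $x^*$ of $T$. Both $\{w_n\}$ and $\{z_n\}$ converge R-linearly to $J_{\gamma B}x^*\in\operatorname{zer}(A+B+C)$.
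\end{thm}

\begin{proof}
In this proof $K_*$ may depend on the problem, the parameters and $x_1$. The graph of $r$ is a finite union of polyhedra, and so is $Z:=r^{-1}(0)$. Since $r_n\to0$, Lemma \ref{rob} applied to $r^{-1}$ gives, for large $n$, points $y_n^*\in Z$ with $\|y_n-y_n^*\|\le K_*\|r_n\|$. Applying \eqref{descent} in both directions, we get
\[
|\Phi(y_n)-\Phi(y_n^*)|\le K_*\|r_n\|^2.
\]

For $y,y'\in Z$, \eqref{descent} gives $|\Phi(y')-\Phi(y)|\le K\ell\|y'-y\|^2$. Thus $\Phi$ is constant on every segment in $Z$, and $\Phi(Z)$ is finite. Moreover $y_{n+1}-y_n=d_{n+1}+r_{n+1}-r_n\to0$, so \eqref{descent} gives $\Phi(y_{n+1})-\Phi(y_n)\to0$. Therefore $\Phi(y_n^*)$ is eventually equal to a constant $\Phi_*$. The numbers $\eta_n:=\Phi(y_n)-\Phi_*$ satisfy $|\eta_n|\le K_*\|r_n\|^2$ for large $n$. In particular, $\sum_{n\ge1}|\eta_n|<\infty$.

Let $1<t\le1+\ell$ and $k\ge1$, and take $\omega_n=t^{\min\{n,k\}-1}$. Let $N\to\infty$ in Lemma \ref{energy}. By \eqref{sum}, $D^2=\sum_{n\ge1}\omega_n\|d_n\|^2$ is finite. Summation by parts gives
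\begin{align*}
\sum_{n\ge1}\omega_n(\eta_{n-m}-\eta_n)
&=\eta_1\sum_{n=1}^m\omega_n+\sum_{n\ge1}(\omega_{n+m}-\omega_n)\eta_n\\
&\le K_*+K_*(t^m-1)D^2,
\end{align*}
with $K_*$ independent of $t$ and $k$. For $t$ close to $1$, \eqref{en} therefore bounds $D^2$ uniformly in $k$. Letting $k\to\infty$ gives $\sum_nt^n(\|d_n\|^2+\|r_n\|^2)<\infty$.

So $x_n$ and $y_n=x_{n+1}+r_n$ converge R-linearly to a point $x^*$ with $r(x^*)=0$. The remaining claims follow from Lemma \ref{lip} and \eqref{res}.
\end{proof}

\subsection{Lower Bounds}

\begin{dfn}
An $m$-step scheme with $\rho>0$ and $\theta_1,\dots,\theta_m\in\R$ is \emph{admissible} if $w_n-z_n\to0$ from every starting point whenever $h=0$ and $f,g$ are the indicator functions of two distinct lines through the origin of $\R^2$.
\end{dfn}

\noindent Any parameters that guarantee a vanishing residual on convex problems are admissible. This includes the constant parameters of \cite{DY} and \cite{IJS}. Choice (I) is admissible by Theorem \ref{main}(i), because for two lines with $h=0$ one may take $\kappa$ as large and $L$ as small as needed.

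\begin{thm}\label{memory}
Let $m\ge0$, $\kappa>1$ and $L,\Delta,\gamma>0$. Suppose that an admissible $m$-step scheme with step size $\gamma$ satisfies $w_n-z_n\to0$ on every instance in $\mathcal P(L,\kappa,\Delta)$ with $f,g$ convex. Then
\begin{equation}\label{barrier}
\gamma L\le\frac{2\min\{m+2,\kappa+1\}}{\kappa^2-1}.
\end{equation}
Moreover, if $0<\eps^2\le L\Delta/16$, there is an instance in $\mathcal P(L,\kappa,\Delta)$ on which $w_n$ is not $\eps$-stationary for any
\[
n\le\frac{\kappa^2-1}{64\min\{m+2,\kappa+1\}}\cdot\frac{L\Delta}{\eps^2}.
\]
\end{thm}

\begin{proof}
\emph{Step 1: generating functions.} Define
\[
q(\zeta)=(1-\zeta)\Big(1-\sum_{j=1}^m\theta_j\zeta^j\Big),\qquad W=1-\rho+\frac\rho q,\qquad \chi_\lambda=q+\rho\lambda(1-q).
\]
Let $\mathbf x,\mathbf y,\mathbf r$ be the formal power series in which the coefficients of $\zeta^{n-1}$, $n\ge1$, are $x_{n+1}-x_1$, $y_n-x_1$ and $r_n$. Then \eqref{alg} says that $\mathbf y=(1-q)\mathbf x$ and $\mathbf x=\mathbf y-\rho\mathbf r$. Hence
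\begin{equation}\label{transfer}
\mathbf y=(1-W)\mathbf r.
\end{equation}
If $r$ is affine with linear part $R$, then also $\mathbf r=r_1/(1-\zeta)+R\mathbf y$. It follows that $r_n=p_n(R)r_1$, where the polynomials $p_n$ are given by
\[
\sum_{n\ge1}p_n(\lambda)\zeta^{n-1}=\frac{q(\zeta)}{(1-\zeta)\chi_\lambda(\zeta)}.
\]
For $\lambda\ne0$, the polynomials $q$ and $\chi_\lambda$ have no common zero. A rational function whose Taylor coefficients tend to zero has no pole in the closed unit disc. Thus, for $\lambda\ne0$,
\begin{equation}\label{stable}
p_n(\lambda)\to0\quad\Longrightarrow\quad\chi_\lambda(\zeta)\ne0\ \text{ for }|\zeta|\le1.
\end{equation}

In Example \ref{lines}, with $s=\sin\phi$ and $c=\cos\phi$, we have $r(y)=Ry+\gamma a$, where
\begin{equation}\label{R}
R=\begin{pmatrix}1-c^2(1+\ell)&sc\\-sc(1+\ell)&s^2\end{pmatrix},\qquad
\operatorname{tr}R=2s^2-\ell c^2,\qquad\det R=s^2.
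\end{equation}

\emph{Step 2: admissibility.} The case $h=0$ corresponds to $a=0$ and $\ell=0$ in \eqref{R}. Its eigenvalues satisfy $1-1/\lambda=\pm i\cot\phi$, and these values cover the imaginary axis as $\phi$ varies. Since $R$ is invertible, admissibility gives $p_n(R)\to0$.

Now $\chi_\lambda=\lambda q\,(W-1+1/\lambda)$. By \eqref{stable}, $W$ takes no value on the imaginary axis in the unit disc. It then has no pole in the open disc, since near a pole it would take all large values. As $W(0)=1$, we conclude that $\re W>0$ there.

The function $W$ is positive on $[0,1)$ and has a pole at $1$. Lemma \ref{car} therefore gives
\begin{equation}\label{beta}
\beta:=-\frac{q'(1)}{\rho}=\lim_{t\uparrow1}\frac1{(1-t)(W(t)-1+\rho)}\ge\frac12.
\end{equation}

\emph{Step 3: the step size.} Take Example \ref{lines} with $s=1/\kappa$, $x_1=0$ and $0<\|a\|^2\le L\Delta$. This instance lies in $\mathcal P(L,\kappa,\Delta)$. The vector $Ra$ is the nonzero projection of $a$ on $U$ minus a vector of $V$, so $a$ and $Ra$ are linearly independent. Hence $r_n=\gamma p_n(R)a\to0$ implies $p_n(R)\to0$. Thus \eqref{stable} applies to both eigenvalues of $R$.

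For either eigenvalue, $\chi_\lambda$ has at most $m+1$ zeros $\zeta_j$, all with $|\zeta_j|>1$. Therefore
\[
\beta\Big(\rho-\re\frac1\lambda\Big)=\re\frac{\chi_\lambda'(1)}{\chi_\lambda(1)}=\sum_j\re\frac1{1-\zeta_j}\le\frac{m+1}2.
\]
By \eqref{beta}, $\rho-\re(1/\lambda)\le m+1$. The mean of $1/\lambda$ over the two eigenvalues is
\[
\frac{\operatorname{tr}R}{2\det R}=1-\frac\ell2(\kappa^2-1).
\]
Averaging gives $\ell(\kappa^2-1)\le2(m+2)$.

If $\ell\ge2/(\kappa-1)$, then $\operatorname{tr}R\le-2s$, so $R$ has a negative real eigenvalue $\lambda$. In that case $\chi_\lambda(0)=1$ and $\chi_\lambda(1)=\rho\lambda<0$, which contradicts \eqref{stable}. This proves \eqref{barrier}.

\emph{Step 4: the number of iterations.} Take $H=\R$, $f=g=0$ and $x_1=\Delta/(4\eps)$. Let $h'(x)$ be the projection of $Lx$ on $[-2\eps,2\eps]$. Then \eqref{Delta} holds, $w_n=y_n$ and $|r_n|\le2\gamma\eps$. Every $\eps$-stationary point has modulus at most $2\eps/L\le x_1/2$.

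By \eqref{transfer} and Lemma \ref{car}, $|y_n-x_1|\le4(n-1)\gamma\eps$. This is less than $x_1/2$ for $n\le\Delta/(32\gamma\eps^2)$. Inserting \eqref{barrier} completes the proof.
\end{proof}

We now allow arbitrary deterministic algorithms. In one \emph{oracle call}, the algorithm chooses $x$ and $t>0$ and receives $J_{tA}x$, $J_{tB}x$, $h(x)$ and $\nabla h(x)$. The proof adapts the chain function and the rotation argument of Carmon, Duchi, Hinder and Sidford \cite{CDHS}. Delaying such a chain by equality constraints along a path is an idea used in \cite{LLX,SH} for other oracles.

\begin{thm}\label{oracle}
There is an absolute constant $c_1>0$ with the following property. Let $\kappa\ge3$ and $0<\eps^2\le c_1L\Delta$, and let $d$ be sufficiently large. For every deterministic algorithm on $\R^d$ making at most $c_1\kappa L\Delta/\eps^2$ oracle calls, there is an instance in $\mathcal P(L,\kappa,\Delta)$ on which its output is not $\eps$-stationary. In this instance, $x_1=0$ and $f,g$ are indicator functions of subspaces.
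\end{thm}

\begin{proof}
\emph{The subspaces.} Let $k=\lfloor\kappa/3\rfloor$, and let $J\ge1$ be an integer chosen below. Divide the coordinates of $\R^{3kJ}$ into $J$ consecutive blocks of length $3k$. Define $U$ by equating, within each block, the entries in positions $(1,2),(3,4),\dots$. Define $V$ in the same way with positions $(2,3),(4,5),\dots$. Let $g,f$ be their indicator functions. Then $U\cap V$ consists of the vectors that are constant on each block.

For $w\in U$ and $z\in V$, the vector of consecutive differences of $w$ within blocks has norm at most $\sqrt2\|w-z\|$. Let $\bar w$ repeat the first entry of each block of $w$. The Cauchy--Schwarz inequality gives $\|\bar w-w\|\le3k\|w-z\|$. So (A3) holds with $\xi=u+v$.

\emph{The smooth term.} Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Put
\[
\Omega(t)=\pi+2\arctan t,\qquad\varphi(s,t)=\Psi(-s)\Omega(-t)-\Psi(s)\Omega(t).
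\]
Then $|\varphi|\le2\pi$, and $\nabla\varphi$ is $K_1$-Lipschitz for an absolute $K_1\ge1$. Also $\varphi=0$ for $|s|\le\frac12$. Both partial derivatives are nonpositive, and $\partial_t\varphi\le-1$ when $|s|\ge1\ge|t|$.

Let $a_i(x)$ and $b_i(x)$ be $k^{-1/2}$ times the sums of the first $k$ and of the last $k$ entries of block $i$, respectively. These $2J$ functionals are orthonormal. With $b_0:=1$, define
\[
h_0(x)=\sum_{i=1}^J\varphi\big(b_{i-1}(x),a_i(x)\big),\qquad h(x)=2\eps\nu\,h_0(x/\nu),\qquad\nu=\frac{2K_1\eps}L.
\]
Then $\nabla h$ is $L$-Lipschitz and $\|\nabla h(0)\|=4\eps$. For $x_1=0$, the left side of \eqref{Delta} is at most $(16\pi K_1J+16)\eps^2/L\le70K_1J\eps^2/L$. Take
\[
J=\Big\lfloor\frac{L\Delta}{70K_1\eps^2}\Big\rfloor,\qquad c_1=\frac1{840K_1}.
\]
Then $J\ge1$, the instance lies in $\mathcal P(L,\kappa,\Delta)$, and $kJ\ge c_1\kappa L\Delta/\eps^2$.

\emph{No point with $b_J(x)=0$ is $\eps$-stationary.} Let $p\in U\cap V$ satisfy $\|p-x\|\le\eps/L<\nu$. Put $t_i=a_i(p/\nu)=b_i(p/\nu)$ and $t_0=1$. Then $|t_J|<1$, so there is a first $i$ with $|t_i|<1$. Let $\mathbf e\in U\cap V$ have entries $k^{-1/2}$ on block $i$ and zero elsewhere. The properties of $\varphi$ give $\ip{\nabla h(p)}{\mathbf e}\le-2\eps$, while $\|\mathbf e\|=\sqrt3$. Hence $\dist(0,\partial F(p))\ge2\eps/\sqrt3>\eps$.

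\emph{Growth of supports.} Put $j_0=0$. For $n=k(i-1)+s$ with $1\le i\le J$ and $1\le s\le k$, put $j_n=3k(i-1)+k+s$. Suppose that $x$ is supported on the first $j_{n-1}$ coordinates. We claim that the projections $P_Ux$, $P_Vx$ and the gradient $\nabla h(x)$ are supported on the first $j_n$ coordinates. A projection extends the support by at most one position. Also $b_{i'}(x)=0$ for $i'\ge i$, so only the first $i$ terms of $h_0$ contribute to the gradient. This proves the claim.

\emph{Rotation.} Let $d\ge4kJ+1$. We compose $f,g,h$ with $O^\top$, where $O\in\R^{d\times3kJ}$ has orthonormal columns. This preserves membership in $\mathcal P(L,\kappa,\Delta)$. The answers to a query $x$ are
\[
x+O(P_V-I)O^\top x,\quad x+O(P_U-I)O^\top x,\quad h(O^\top x),\quad O\nabla h(O^\top x).
\]
We may assume that exactly $kJ$ calls are made. After the $n$th query, choose columns $j_{n-1}+1,\dots,j_n$ orthonormal and orthogonal to all earlier columns and all queries so far. At the end, choose the remaining columns orthogonal also to the output. The dimension permits these choices.

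For the $n$th query $x$, the vector $O^\top x$ is supported on the first $j_{n-1}$ coordinates. By the claim, its answers depend only on the columns already chosen, so the construction is consistent. For the output $x$, the vector $O^\top x$ is supported on the first $j_{kJ}=3kJ-k$ coordinates. Thus $b_J(O^\top x)=0$. Since $\partial(F\circ O^\top)(p)=O\,\partial F(O^\top p)$, the output is not $\eps$-stationary.
\end{proof}

\section{Applications}\label{S4}

For $\tau>0$ and $a>2$, the SCAD penalty \cite{FL} is the even function $\psi$ with $\psi(0)=0$ and
\[
\psi'(t)=\min\Big\{\tau,\ \frac{\max\{a\tau-t,0\}}{a-1}\Big\}\qquad(t>0).
\]
The function $\psi(t)-\tau|t|$ has a piecewise affine derivative with Lipschitz constant $1/(a-1)$. In both examples $h(x)=\frac12\|\mathsf Dx-b\|^2$ on $\R^d$, with an arbitrary matrix $\mathsf D$.

\begin{exm}[SCAD regression with linear constraints]
Let $f(x)=\sum_i\psi(x_i)$, and let $g$ be the indicator function of a nonempty polyhedron. By Proposition \ref{examples}(c), Assumption \ref{asm} holds with $L=\max\{\|\mathsf D\|^2,1/(a-1)\}$ and a constant $\kappa$ independent of $\mathsf D$ and $b$. The graphs of $A,B,C$ are finite unions of polyhedra. Under Condition \ref{con}, Theorem \ref{linear} gives R-linear convergence of $\{w_n\}$ to a stationary point from every starting point. No rank or Slater condition is needed.

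The unconstrained model tested in \cite{IJS} is the case $g=0$, where $\kappa=1$. The acceleration proved here concerns large $\kappa$. By Proposition \ref{examples}(a), this requires that neither proximal term have an $L$-Lipschitz gradient.
\end{exm}

\begin{exm}[Restoration of a piecewise constant signal]
Consider
\[
\min_{x\in\R^d}\ \tfrac12\|\mathsf Dx-b\|^2+\sum_{i=1}^{d-1}\psi(x_{i+1}-x_i).
\]
Let $f$ collect the penalty terms with odd $i$, and $g$ those with even $i$. Both resolvents then reduce to independent scalar SCAD thresholdings, and $L=\max\{\|\mathsf D\|^2,2/(a-1)\}$ is valid. The difference matrix has norm at most $2$ and least singular value $2\sin(\pi/(2d))\ge2/d$. Proposition \ref{examples}(b) therefore allows $\kappa=d$.

Theorem \ref{main} guarantees $O(d^2L\Delta\eps^{-2})$ iterations for $m=2$ and $O(dL\Delta\eps^{-2})$ iterations for $m=d$. With choice (II), the work per iteration does not depend on $m$. Theorem \ref{linear} applies as well.
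\end{exm}

\section{Final Remarks}\label{S5}
On weakly convex problems with coupling constant $\kappa$, negative multi-step inertia enlarges the usable step size of three-operator splitting in proportion to the length of its memory, up to length $\kappa$. The worst-case complexity falls in the same proportion. An admissible scheme with a fixed number of constant coefficients that converges on the class retains the factor $\kappa^2$. A memory of length about $\kappa$, or one correction term, reduces this factor to $\kappa$, which is optimal among deterministic algorithms in high dimension.

The results concern orders of magnitude. We have not optimized $c_0$ and report no numerical experiments. The lower bounds are worst-case statements for $\mathcal P(L,\kappa,\Delta)$, rather than for the particular models of Section \ref{S4}. The method needs an upper bound for $\kappa$, and it would be useful to choose $m$ and $\gamma$ adaptively. We also do not know whether two inertial terms with varying coefficients and fixed relaxation can attain the optimal order on this class.

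\end{document}
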